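\documentclass[numbers]{elsarticle}

\usepackage{amsmath, amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfu}{\boldsymbol{u}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\begin{frontmatter}

\title{Two Half-Balls and the Stochastic Separation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gorban, Burton, Romanenko and Tyukin stated a lower bound of the form $b^M$ for the probability that each of $M$ random points in an $n$-dimensional ball is linearly separable from the others. We derive this bound in a few lines: the points are drawn one at a time, and each forbids only two half-balls to its successors. The proof retains the original constants and applies whenever the bound is at least $2^{-M}$. For $n\geq 3$ this includes all samples of size up to $\frac25(n/2)^{n/2}$. Some restriction is unavoidable, because the unrestricted statement is false in every dimension. For $n\geq 2$ we also show that it becomes true for all $M$ if one exponent is lowered from $n$ to $n-1$, and that no larger exponent will do.
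\end{abstract}

\end{frontmatter}

\section{Introduction}

An error of an Artificial Intelligence system can be repaired by one additional neuron if a hyperplane cuts the corresponding state off from the states in which the system works properly. Gorban, Burton, Romanenko and Tyukin \cite{GBRT} based a correction method on this observation and supported it by {\it stochastic separation theorems} for uniform samples from a ball. Their Theorem 1 treats one test point. Their main result, Theorem 2, is a product estimate for the probability that {\it all} $M$ points of a sample in $\Real^n$ can be cut off in this way.

The shortest route to high-dimensional separability known to us uses the balls of Elekes \cite{Elekes}, first applied to this question by B\'ar\'any and F\"uredi \cite{BF}. The inequality $\langle\bfx,\bfy\rangle\geq\|\bfx\|^2$ confines $\bfx$ to the ball with diameter $[\boldsymbol{0},\bfy]$, and summing over pairs gives the lower bound $1-\binom{M}{2}2^{-n}$ \cite{GGGMT}. Union bounds also underlie the estimates in \cite{GT}, \cite{SZ}, \cite{GGT}, \cite{OneShot}. The bound just quoted is excellent for $M\ll 2^{n/2}$, but it is negative for $M>2^{(n+1)/2}+1$ and so does not imply the product estimate. The latter is quoted in \cite{SZ}, but the only argument for it that we know is the original one. That argument estimates spherical caps, takes a union bound for each point, and multiplies the $M$ resulting probabilities. The events being multiplied are dependent, and the last step is not valid.

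In this work we obtain the product estimate from the expansion of a square, the scaling of volume, and the chain rule for probabilities. The main observation is that {\em the positions in a spherical layer that conflict with a given point lie in two half-balls whose squared radii have a constant sum}. The two half-balls together are then no larger than the single half-ball that \cite{GBRT} spends on one direction of the conflict, and the sample can be built point by point. Bounding an excluded region by a half-ball is an idea we take from \cite{GBRT} (see also \cite{Ball}). Point-by-point insertion is the familiar argument from the birthday problem and the hard-sphere gas. Our contribution is the two-sided estimate that lets these ideas produce the stated constants.

We do not prove Theorem 2 of \cite{GBRT} literally as printed, since it is false for very large samples. We prove it, unchanged, whenever it promises a probability of at least $2^{-M}$, and we give a corrected form valid for all $M$. Theorem 1 of \cite{GBRT} is obtained on the way with no restriction.

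Section \ref{sec:problem} recalls the two estimates, and Section \ref{sec:main} proves them without using any cited result. Section \ref{sec:discussion} explains why a restriction is needed and gives the corrected form. Section \ref{sec:examples} contains numerical illustrations and explicit counterexamples, and Section \ref{sec:conclusion} sums up.

\section*{Notation}

\begin{itemize}
\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm in $\Real^n$;
\item $B_n(1)$ is the closed unit ball, and $\mu$ is Lebesgue measure scaled so that $\mu(B_n(1))=1$; thus any half-ball of radius $R$ has measure $R^n/2$;
\item $\mathcal{M}=\{\bfx_1,\dots,\bfx_M\}$ consists of independent uniform points of $B_n(1)$;
\item for $\varepsilon\in(0,1)$ we put $r=1-\varepsilon$, $\rho=\sqrt{1-r^2}$, $s=1-r^n$ and $q=\rho^n/2$;
\item $S=\{\bfx \,|\, r\leq\|\bfx\|\leq 1\}$ is the outer layer of the ball, so that $\mu(S)=s$.
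\end{itemize}

\section{Problem Formulation}\label{sec:problem}

A point is {\it linearly separable} from a finite set if some linear functional is strictly larger at the point than on the set. Let $P_1(\mathcal{M},n)$ be the probability that a further independent uniform point of $B_n(1)$ is linearly separable from $\mathcal{M}$. Let $P_M(\mathcal{M},n)$ be the probability that every $\bfx_i$ is linearly separable from the other $M-1$ points, that is, that the sample is in convex position.

Theorems 1 and 2 of \cite{GBRT} assert, respectively, that
\begin{align}
P_1(\mathcal{M},n)&\geq \sup_{\varepsilon}\ s(1-q)^M, \label{eq:one}\\
P_M(\mathcal{M},n)&\geq \sup_{\varepsilon}\ b^M, \qquad b=b(\varepsilon)=s\,\bigl(1-(M-1)q\bigr). \label{eq:all}
\end{align}
In (\ref{eq:all}) we admit only those $\varepsilon\in(0,1)$ for which $b\geq0$; otherwise the right-hand side could exceed $1$ for even $M$.

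\section{Mathematical Background}\label{sec:main}

\subsection{Separation of one point}

\begin{defn} A point $\bfy$ screens a point $\bfx$ if $\langle\bfx,\bfy-\bfx\rangle\geq0$. Two points conflict if one of them screens the other.
\end{defn}
The functional $\langle\bfx,\cdot\rangle$ separates $\bfx$ from any finite set of points that do not screen it.

\begin{thm}\label{thm:one} Estimate (\ref{eq:one}) holds for all $n$ and $M$.
\end{thm}
{\it Proof of Theorem \ref{thm:one}.} All the geometry needed for this theorem and the next is in one lemma.

\begin{lem}\label{lem:half} Let $\bfx\in S$. The points of $B_n(1)$ that screen $\bfx$ lie in a half-ball of radius $\sqrt{1-\|\bfx\|^2}$. The points of $S$ screened by $\bfx$ lie in a half-ball of radius $\sqrt{\|\bfx\|^2-r^2}$.
\end{lem}
{\it Proof of Lemma \ref{lem:half}.} Both half-balls are centred at $\bfx$. Expanding the square shows that $\bfy$ screens $\bfx$ exactly when
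\begin{equation}\label{eq:square}
\|\bfy-\bfx\|^2\leq\|\bfy\|^2-\|\bfx\|^2 .
\end{equation}
With $\|\bfy\|\leq1$ and $\langle\bfx,\bfy-\bfx\rangle\geq0$, this is the first claim. If $\bfx$ screens $\bfy\in S$, then (\ref{eq:square}) holds with $\bfx$ and $\bfy$ exchanged. Hence $\|\bfy-\bfx\|^2\leq\|\bfx\|^2-r^2$, and also $\|\bfy\|\leq\|\bfx\|$, which gives $\langle\bfx,\bfy-\bfx\rangle\leq0$. $\square$

\medskip
The test point falls in $S$ with probability $s$. Given such a test point, its first half-ball has measure at most $q$, and the $M$ independent sample points all miss it with probability at least $(1-q)^M$. $\square$

\subsection{Extreme points of the sample}

\begin{thm}\label{thm:all} Let $n\geq2$ and $b(\varepsilon)\geq\frac12$. Then
\begin{equation}\label{eq:product}
P_M(\mathcal{M},n)\ \geq\ \prod_{k=0}^{M-1}(s-kq)\ \geq\ b^M .
\end{equation}
Consequently, (\ref{eq:all}) holds, with the supremum over all admissible $\varepsilon$, as soon as $b(\varepsilon)\geq\frac12$ for one $\varepsilon$.
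\end{thm}
{\it Proof of Theorem \ref{thm:all}.} Put $t=(M-1)q$, so that $b=s(1-t)$. Since $s\geq b\geq\frac12$,
\[
s(s-t)=b^2+st\,(s+b-1)\geq b^2>0 .
\]
Thus all factors in (\ref{eq:product}) are positive. The factors numbered $k$ and $M-1-k$ have product $s(s-t)+k(M-1-k)q^2\geq b^2$. Multiplying over $k$ and taking square roots gives the second inequality.

By Lemma \ref{lem:half} and because $n/2\geq1$, the points of $S$ that conflict with a given $\bfx\in S$ have measure at most
\begin{equation}\label{eq:excluded}
\tfrac12\bigl(1-\|\bfx\|^2\bigr)^{n/2}+\tfrac12\bigl(\|\bfx\|^2-r^2\bigr)^{n/2}\leq\tfrac12\bigl(1-r^2\bigr)^{n/2}=q .
\end{equation}
So, given any $\bfx_1,\dots,\bfx_k\in S$, the point $\bfx_{k+1}$ falls in $S$ and conflicts with none of them with probability at least $s-kq$. By the chain rule, the whole sample is free of conflicts with probability at least $\prod_{k<M}(s-kq)$, which gives the first inequality.

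Finally, if $b\geq\frac12$ for one $\varepsilon$, the values with $0\leq b<\frac12$ do not affect the supremum in (\ref{eq:all}). $\square$

\begin{rem}\normalfont The last assertion of the theorem also holds for $n=1$. In that case $M\geq3$ gives $b\leq(1-r)(1-\rho)\leq1-2^{-1/2}<\frac12$, while $P_M(\mathcal{M},1)=1$ for $M\leq2$.
\end{rem}

\begin{rem}\label{rem:range}\normalfont The hypothesis allows more than exponentially large samples. Let $n\geq3$ and
\begin{equation}\label{eq:range}
M\leq1+\tfrac25\,(n/2)^{n/2}.
\end{equation}
Choosing $\rho^2=2/n$ gives $r^n\leq e^{-1}$ and $t\leq\frac15$, so $b\geq\frac45(1-e^{-1})>\frac12$. Hence (\ref{eq:all}) holds throughout the range (\ref{eq:range}).
\end{rem}

\begin{rem}\normalfont The separating functionals are the explicit ones, $\langle\bfx_i,\cdot\rangle$, that \cite{GBRT} uses for one-trial correction. Both theorems extend to ellipsoids, since invertible affine maps preserve uniform distributions and linear separability.
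\end{rem}

\section{Discussion}\label{sec:discussion}

Nothing in this section is needed for Theorems \ref{thm:one} and \ref{thm:all}. We ask what remains of (\ref{eq:all}) when $M$ is arbitrary. For $n\geq2$ and $\alpha>0$ consider the inequality
\begin{equation}\label{eq:alpha}
P_M(\mathcal{M},n)\geq\left[(1-r^n)\left(1-(M-1)\frac{\rho^{\alpha}}{2}\right)\right]^M, \qquad (M-1)\rho^\alpha\leq2 .
\end{equation}
The statement in \cite{GBRT} is the case $\alpha=n$.

\subsection{Failure of the unrestricted estimate}

B\'ar\'any \cite{Barany} proved that for each $n\geq2$ there is a constant $c_n$ such that
\begin{equation}\label{eq:barany}
P_M(\mathcal{M},n)^{1/M}\leq c_nM^{-2/(n-1)}
\end{equation}
for all sufficiently large $M$. A recent account of this and related results can be found in \cite{IK}.

\begin{prop}\label{prop:false} Let $n\geq2$ and $\alpha>n-1$. For every sufficiently large $M$ there is an $\varepsilon$ for which (\ref{eq:alpha}) fails.
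\end{prop}
{\it Proof.} Take $\rho=M^{-1/\alpha}$. As $1-r^n\geq1-r^2=\rho^2$, the square bracket in (\ref{eq:alpha}) is at least $\frac12M^{-2/\alpha}$. For large $M$ this exceeds the right-hand side of (\ref{eq:barany}). $\square$

\subsection{An estimate for samples of any size}

\begin{prop}\label{prop:true} Let $n\geq2$ and $\alpha=n-1$. Then (\ref{eq:alpha}) holds for all $M$ and all $\varepsilon$ with $(M-1)\rho^{n-1}\leq2$.
\end{prop}
{\it Proof.} The directions $\bfu_i=\bfx_i/\|\bfx_i\|$ are independent, uniform on the unit sphere, and independent of the norms. Suppose that all $\bfx_i$ lie in $S$ and that $\langle\bfu_i,\bfu_j\rangle<r$ for $i\neq j$. (This event is estimated by a union bound in \cite{GT}.) Then $\langle\bfu_i,\bfx_j\rangle<r\leq\langle\bfu_i,\bfx_i\rangle$, so every point is separable.

Let $\sigma$ be the probability that a uniform direction has inner product at least $r$ with a fixed unit vector. The angle $\theta$ between them has density proportional to $\sin^{n-2}\theta$ on $[0,\pi]$. Substituting $\sin\theta=\rho v$ in the numerator and $\sin\theta=v$ in the denominator, we get
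\[
\sigma=\frac{\int_0^{\arcsin\rho}\sin^{n-2}\theta\,d\theta}{2\int_0^{\pi/2}\sin^{n-2}\theta\,d\theta}
=\frac{\rho^{n-1}\int_0^1v^{n-2}(1-\rho^2v^2)^{-1/2}\,dv}{2\int_0^1v^{n-2}(1-v^2)^{-1/2}\,dv}\leq\frac{\rho^{n-1}}{2}.
\]
Drawing the directions one at a time gives $P_M(\mathcal{M},n)\geq s^M\prod_{k<M}(1-k\sigma)$, and each factor of the product is at least $1-(M-1)\rho^{n-1}/2\geq0$. $\square$

\section{Examples}\label{sec:examples}

\subsection{Dimension fifty}

For the parameters $n=50$, $M=1000$, $\varepsilon=1/5$ considered in \cite{GBRT} we have $b>1-1.43\cdot10^{-5}$. Theorem \ref{thm:all} therefore confirms the figure $P_M(\mathcal{M},50)>0.985$ given there. The union bound $1-\binom M2 2^{-50}$ is sharper at this sample size, but it is negative at $M=5\cdot10^{7}$. By Remark \ref{rem:range}, Theorem \ref{thm:all} establishes (\ref{eq:all}) for every $M\leq3\cdot10^{34}$.

\subsection{The segment and the disc}

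Three points of a segment are never in convex position. Yet $n=1$, $M=3$, $r=3/5$ give $b=\frac25\cdot\frac15=0.08$. So (\ref{eq:all}) fails for $n=1$ too, and a threshold valid in all dimensions cannot be lowered from $\frac12$ to $0.08$.

For $n=2$ we use Valtr's formula \cite{Valtr}: $M\geq3$ independent uniform points of a square are in convex position with probability $\binom{2M-2}{M-1}^2/(M!)^2$. This is at most $(4e/M)^{2M}$. The points all fall in the inscribed disc with probability $(\pi/4)^M$, and are then independent and uniform in it. Therefore
\[
P_M(\mathcal{M},2)\leq\left(\frac{64e^2}{\pi M^2}\right)^M<\left(\frac{151}{M^2}\right)^M .
\]
The choice $\rho^2=1/M$ gives $b=(M+1)/(2M^2)$, so (\ref{eq:all}) is false in the disc for every $M\geq301$.

\section{Conclusion}\label{sec:conclusion}

Both separation estimates come from inequality (\ref{eq:square}). Read in one direction, it gives the single-point estimate. Read in both directions, it gives the excluded volume (\ref{eq:excluded}), and the product estimate follows by drawing the points in turn.

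The product estimate of \cite{GBRT} is thus true whenever $b\geq\frac12$ for some $\varepsilon$, and false in each fixed dimension for sufficiently large $M$. We have not located the sample size at which it first fails in a general dimension. For $n\geq2$, the largest exponent that makes it true for all $M$ is $n-1$.

\end{document}
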